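# A short correctness proof for diverse routing with resilient arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two protection paths may share an arc that a lower network layer already protects. Gomes and Żotkiewicz studied the cheapest pair of paths that share only such resilient arcs, and no intermediate nodes except the ends of shared arcs. A shared arc is paid for once. Their main theorem states that a branching algorithm, ASA, solves this problem exactly.

We give a short proof of the theorem for finite digraphs with nonnegative costs and for both of their supporting algorithms. The only outside result it uses is Menger's theorem. The proof also covers their second algorithm, AEA, when its branching rule refers to the arcs that are unreliable in the current subproblem.

*Keywords:* resilient arcs, disjoint paths, Menger's theorem, branch and bound

## 1. Introduction and motivation

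A connection is commonly protected by routing it over two node-disjoint paths. This can be wasteful in a multi-layer network, where some arcs are already protected from below. Gomes and Żotkiewicz [1] therefore let the paths share these *resilient* arcs, together with the ends of the arcs actually shared. They call the resulting problem SNDP²SRA (Shortest Node-Disjoint Pair of Paths Sharing Resilient Arcs).

Their Algorithm Simple Approach (ASA) repeatedly calls one of two supporting algorithms, FDP-NF or AdvFDP-NF, and branches when the returned paths meet at a forbidden node. Theorem 2 of [1] states that ASA is exact. Its proof rests on the correctness theorem of [2], a theorem about FDP-NF, four lemmas comparing three optimization problems, and a fifth lemma about feasible outputs. We know of no other proof.

The proof given here uses none of these results, and it never determines which problem a supporting algorithm solves. It observes that the node condition forbids one configuration of four arcs, and so passes to subgraphs. Menger's theorem then provides an optimal pair with a simple shape. This one pair bounds the output of both supporting algorithms and survives every branching. The argument holds for every finite digraph with nonnegative costs. As in [1], a maximally node-disjoint pair is understood to share no avoidable node or arc.

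Section 2 reviews earlier work and Section 3 states the problem. Section 4 selects the optimal pair, Section 5 treats the supporting algorithms, and Section 6 proves the theorem. Section 7 concludes.

## 2. Literature review of failure-disjoint routing

Cheapest pairs of disjoint paths can be found in polynomial time [3], and Bhandari [4] treats maximally disjoint pairs. Żotkiewicz, Ben-Ameur and Pióro [2] allow resilient arcs to be shared and impose no condition on nodes. They reduce this problem to a shortest path whose steps are resilient arcs and disjoint pairs of paths. Similar reductions appear in [5, 6, 7].

The closest precedent for Section 4 is due to Adjiashvili [5, Definition 4 and Lemma 5]. Again without a node condition, he cuts a solution at its bridges to obtain two paths that visit their common nodes in the same order.

The algorithms below come from [1]. So does the key fact behind the branching, that a feasible pair cannot use all four arcs at a forbidden node. What we add is the use of this fact as a criterion inherited by subgraphs, and the resulting direct treatment of both supporting algorithms.

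## 3. Problem formulation

The data are:

- a finite digraph $G=(\mathcal V,\mathcal A)$ with distinct nodes $s$ and $t$;
- a set $\mathcal S\subseteq\mathcal A$ of resilient arcs, all other arcs being *unreliable*;
- arc costs $c_a\ge 0$ (in [1] they are positive).

Paths are directed and simple, and are identified with their arc sets. A *pair* $(p,q)$ consists of two $s$–$t$ paths, possibly equal. Its cost is $c(p,q)=\sum_{a\in p\cup q}c_a$.

A pair is *admissible* if $p\cap q\subseteq\mathcal S$ and every common node other than $s$ and $t$ is an end of an arc of $p\cap q$. SNDP²SRA asks for an admissible pair of minimum cost [1, Section 4]. We call such a pair *optimal* and denote its cost by $c^*$.

A *cross* at a node $v$ is a set of four arcs, two entering $v$ and two leaving it. A path enters and leaves each node at most once. Hence $p\cup q$ has a cross at $v$ exactly when $v$ is a common intermediate node at which the paths share neither arc. Therefore

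$$(p,q)\text{ is admissible}\iff p\cap q\subseteq\mathcal S\ \text{ and }\ p\cup q\text{ contains no cross}.\tag{1}$$

## 4. Maximally disjoint pairs

We use the arc form of Menger's theorem [8, Chapter 9]: *if a digraph, possibly with parallel arcs, has an $s$–$t$ path and still has one after the deletion of any single arc, then it has two arc-disjoint $s$–$t$ paths.*

To *split* a node is to replace it by an unreliable arc of cost zero, whose tail takes the entering arcs and whose head takes the leaving arcs. A node or arc of a digraph $H$ is *unavoidable* if it lies on every $s$–$t$ path of $H$. A pair is *maximally disjoint* in $H$ if it shares only unavoidable nodes and arcs. The following consequence of Menger's theorem is standard.

**Lemma 1.** *A digraph $H$ with an $s$–$t$ path has a maximally disjoint pair.*

PROOF. Split every node except $s$ and $t$, and then double every unavoidable arc. No single arc now separates $s$ from $t$, so there are two arc-disjoint $s$–$t$ paths. Back in $H$, they share an arc or an intermediate node only if the corresponding arc was doubled. ∎

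These are thus exactly the pairs that minimize both the number of shared nodes and the number of shared arcs. In [1] they are called maximally node-disjoint.

**Lemma 2.** *If an admissible pair exists, then some optimal pair $(p^*,q^*)$ visits its common nodes in the same order on both paths.*

PROOF. Let $(p,q)$ be optimal, and let $(p^*,q^*)$ be maximally disjoint in $H=p\cup q$. An arc of $p^*\cap q^*$ is unavoidable, so it lies in $p\cap q\subseteq\mathcal S$. Also $p^*\cup q^*\subseteq H$ contains no cross. By (1) the new pair is admissible. It costs no more than $(p,q)$, so it is optimal.

Suppose a common node $u$ precedes a common node $v$ on $p^*$ but follows it on $q^*$. Taking $p^*$ up to $u$ and then $q^*$ gives an $s$–$t$ walk in $H$ that misses $v$. This is impossible, since $v$ is unavoidable. ∎

Whenever an admissible pair exists, we fix $(p^*,q^*)$ as in Lemma 2.

*Example.* If $(a,b)$ and $(d,e)$ are resilient, the paths $s\to a\to b\to d\to e\to t$ and $s\to d\to e\to a\to b\to t$ form an admissible pair with conflicting orders. The proof of Lemma 1 in [1] treats every feasible solution as a sequence of shared arcs and node-disjoint pairs, which this one is not. Lemma 2 supplies the missing step.

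## 5. Supporting algorithms

A *subproblem* $(\mathcal A',\mathcal S')$ consists of the available arcs $\mathcal A'\subseteq\mathcal A$ and the arcs $\mathcal S'\subseteq\mathcal A'\cap\mathcal S$ that may be shared. Its *sources* are $s$ and the heads of the arcs of $\mathcal S'$. Its *sinks* are $t$ and the tails of these arcs. Two paths with the same ends are *node-disjoint* if they share no arc and no intermediate node.

Each supporting algorithm works in a graph $W$ with its own meaning of *disjoint*.

- For AdvFDP-NF, $W=(\mathcal V,\mathcal A')$, and disjoint means node-disjoint.
- For FDP-NF, $W$ arises from $(\mathcal V,\mathcal A')$ by splitting every node that is neither a source nor a sink, and disjoint means arc-disjoint.

In both cases disjoint paths share no arc. Moreover, two node-disjoint paths from a source to a sink in $(\mathcal V,\mathcal A')$ give disjoint paths of the same cost in $W$. Algorithm 1 restates Algorithms 1–3 of [1] in these terms.

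**Algorithm 1** FDP-NF and AdvFDP-NF

**Require:** A subproblem $(\mathcal A',\mathcal S')$.
**Ensure:** A pair, or nothing.

1. For each source $u$ and sink $v\ne u$, find two disjoint $u$–$v$ paths in $W$ of least total cost, if there are any. Call them a *double link* from $u$ to $v$. Call each arc of $\mathcal S'$ a *single link*. The length of a link is its cost.
2. Find a shortest $s$–$t$ path $\Pi$ made of links. If there is none, return nothing. Let $H\subseteq W$ be the union of the links of $\Pi$.
3. *FDP-NF:* double the single links of $\Pi$ in $H$, find two arc-disjoint $s$–$t$ paths, and return them with the splitting undone.
   *AdvFDP-NF:* if the shortest $s$–$t$ path of $H$ lies in $\mathcal S'$, return it twice. Otherwise return a cheapest maximally disjoint pair of $H$.

Call a subproblem *good* if $p^*\cup q^*\subseteq\mathcal A'$ and $p^*\cap q^*\subseteq\mathcal S'$.

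**Lemma 3.** *Each version of Algorithm 1 returns either nothing or a pair in $\mathcal A'$ that shares only arcs of $\mathcal S'$. On a good subproblem it returns a pair of cost at most $c^*$.*

PROOF. Suppose $\Pi$ exists, and let $e$ be an arc of $H$ that is not a single link of $\Pi$. Every double link has a path that misses $e$. These paths and the single links of $\Pi$ form an $s$–$t$ walk in $H$ that misses $e$. Thus a maximally disjoint pair of $H$, which exists by Lemma 1, shares only single links of $\Pi$, and it becomes arc-disjoint when they are doubled. So step 3 can be carried out, and in every case its output shares only arcs of $\mathcal S'$. The output lies in $H$, so it costs at most the length of $\Pi$.

Now let the subproblem be good. By Lemma 2 we can cut $p^*$ and $q^*$ at their common nodes into consecutive pieces. Each shared arc is a piece by itself and is a single link. Every other piece consists of two node-disjoint paths, say from $u$ to $v$. The costs of the pieces add up to $c^*$.

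In a piece of the second kind the paths leave $u$ by different arcs. By admissibility, either $u=s$ or they enter $u$ by a shared arc, so $u$ is a source. Symmetrically, $v$ is a sink. Hence step 1 finds a double link from $u$ to $v$ that costs no more than the piece. It follows that $\Pi$ exists and has length at most $c^*$. ∎

## 6. Algorithms solving SNDP²SRA

### 6.1. Simple approach

Algorithm 2 restates ASA. In [1] the queue is first-in first-out, but we allow any order.

**Algorithm 2** ASA

**Require:** $G$, $s$, $t$, $\mathcal S$ and the costs.
**Ensure:** An optimal pair, or nothing if no pair is admissible.

1. Put $(\mathcal A,\mathcal S)$ in a queue $\mathcal Q$. Set *best* to nothing, with cost $\infty$.
2. While $\mathcal Q$ is nonempty, remove a subproblem from it and perform steps 3–5. When $\mathcal Q$ is empty, return *best*.
3. Run Algorithm 1. Unless it returns a pair $(p,q)$ with $c(p,q)<c(\textit{best})$, go on to the next subproblem.
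4. If $(p,q)$ is admissible, set $\textit{best}\leftarrow(p,q)$.
5. Otherwise take the first node $v$ at which $p\cup q$ has a cross. For each arc $a$ of this cross, put the *child* $(\mathcal A'\setminus\{a\},\mathcal S'\setminus\{a\})$ in $\mathcal Q$.

**Theorem 1** (Theorem 2 of [1])**.** *For a finite digraph with nonnegative costs, ASA terminates with either supporting algorithm. It returns an optimal pair if an admissible pair exists, and nothing otherwise.*

PROOF. The cross in step 5 exists by Lemma 3 and (1). A subproblem has at most four children, each with fewer arcs, so ASA terminates. Only admissible pairs are stored in *best*, and its cost never increases. This settles the case in which no pair is admissible.

In the other case the initial subproblem is good. Consider the last good subproblem removed from $\mathcal Q$. By Lemma 3 it yields a pair $(p,q)$ of cost at most $c^*$. Step 5 is not executed for it: by (1) the cross would have an arc outside $p^*\cup q^*$, and deleting that arc would give a later good subproblem. So either $(p,q)$ is stored, or *best* is already at least as cheap. Either way $c(\textit{best})\le c^*$, and the returned pair is optimal. ∎

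### 6.2. Efficient approach

The Algorithm Efficient Approach (AEA) of [1] differs only in the children created in step 5. Let $\phi^-(v)$ and $\phi^+(v)$ be the entering and leaving arcs of the cross. The children are formed as follows, with deleted arcs also leaving $\mathcal S'$.

1. For each $a\in\phi^-(v)$, one child deletes $a$.
2. Another child deletes the arcs entering $v$ outside $\phi^-(v)$ and the arcs leaving $v$ outside $\mathcal S'$. It also removes $\phi^-(v)$ from $\mathcal S'$. If $\phi^+(v)\subseteq\mathcal S'$, this child is replaced by two, each deleting in addition one of the two arcs of $\phi^+(v)$.

In rule 2 we read the "unreliable" arcs of [1] as those outside the current set $\mathcal S'$.

**Corollary 1.** *With this reading, Theorem 1 also holds for AEA.*

PROOF. There are at most four children, and each lacks an arc of the cross. So it suffices to show that a good subproblem that branches has a good child. If $p^*\cup q^*$ misses an arc of $\phi^-(v)$, rule 1 provides one. Otherwise $p^*$ and $q^*$ enter $v$ by the two arcs of $\phi^-(v)$, which are therefore not shared. By admissibility they leave $v$ by one shared arc $b\in\mathcal S'$. The child of rule 2 is then good. If it is replaced by two, one of them keeps $b$ and is good. ∎

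### 6.3. Improving the efficiency

Section 6.3 of [1] suggests a priority queue, which is covered because the order of $\mathcal Q$ was arbitrary. It also suggests skipping a subproblem when its parent's pair costs at least $c(\textit{best})$. This is safe too. If the last good subproblem is skipped, its parent is also good, so Lemma 3 gives $c(\textit{best})\le c^*$.

## 7. Conclusion

For nonnegative costs, the exactness of ASA follows from Menger's theorem and the fact that an admissible pair contains no cross. Together they give one optimal pair that bounds both supporting algorithms and survives each branching. The algorithms and their running times are unchanged.
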